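# Lifting clique tree inequalities to facets of quadratic traveling salesman polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. Fischer and F. Fischer gave two liftings of clique tree inequalities to valid inequalities for the symmetric quadratic traveling salesman problem. Both depend on a partition of the nodes outside the clique tree into sets $S_1$ and $S_2$. We show that neither lifting defines a facet if the clique tree has a handle, and we replace each by a stronger inequality with closed-form coefficients. For every clique tree with a handle, the new inequalities define facets provided that $S_1\ne\emptyset$ and $|S_2|\ge\rho+10$. Here $\rho$ is the number of nodes of the clique tree for the first lifting and the size of its largest clique for the second. The second bound is best possible up to the additive constant. Under the same size conditions we obtain facets for connected systems of handles and teeth that are not trees, and for the asymmetric problem.

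**Keywords:** quadratic traveling salesman problem, clique tree inequalities, lifting, facets

**MSC:** 90C57, 90C27

## 1 Introduction

In the symmetric quadratic traveling salesman problem (SQTSP), which goes back to Jäger and Molitor [7], a tour pays a cost for every three nodes that it visits consecutively. Let $V$ be a set of $n$ nodes. A *2-edge* $ijk=kji$ is a path on three distinct nodes with middle node $j$. A tour is encoded by binary variables $x_{ij}$ for its edges and $y_{ijk}$ for its 2-edges, and $P_{\mathbf{SQTSP}_n}$ is the convex hull of these vectors. On this polytope $x_{ij}=\sum_k y_{ijk}$. A tour that satisfies a valid inequality with equality is a *root* of that inequality.

Valid inequalities for the ordinary traveling salesman polytope remain valid for $P_{\mathbf{SQTSP}_n}$, and one would like to turn them into facets by adding $y$-terms. Fischer and Helmberg [4] gave a general strengthening, based on counting a 2-edge $ijk$ like the edge $ik$. It produces facets from subtour elimination constraints, but it is already insufficient for the simplest comb with three teeth, which needs further terms.

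Fischer and Fischer [3] treated the clique tree inequalities of Grötschel and Pulleyblank [6]. They added a second kind of term, which rewards a node that the tour cuts off from its cliques. Their main result, restated as Theorem 2 below, is the validity of two such liftings. They proved the facet property in the case of subtour elimination constraints and left more complex facet classes to future research. We know of no facet-defining lifting of general combs or clique trees in the literature.

This paper provides such liftings. We keep both kinds of terms, but account for them separately in each clique and then correct the coefficients at a few distinguished nodes. This gives the following results.

- There is one family of valid inequalities that implies both liftings of [3]. If the clique tree has a handle, the improvement is strict and neither lifting of [3] defines a facet (Theorem 6 and Corollary 7).
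- The two corresponding members of the family define facets for every clique tree with a handle, provided that enough nodes lie outside it. For one member, $\omega+11$ outside nodes suffice, where $\omega$ is the largest clique size. This bound does not depend on the number of handles and teeth (Theorem 6).
- Under the same conditions, the directed versions define facets for the asymmetric problem (Theorem 9).

Section 2 fixes notation, Section 3 presents the lifting, and Section 4 treats the asymmetric case. The facet proof is in the Appendix.

## 2 Clique tree inequalities

Our arguments do not need the tree structure, so we work with a larger class.

**Definition 1** *A* clique system *$C$ consists of a family $\mathcal H$ of pairwise disjoint* handles *and a family $\mathcal T$ of pairwise disjoint* teeth*, all subsets of $V$, such that*

1. *every tooth $T$ has a nonempty private part $T^\circ=T\setminus\bigcup_{H\in\mathcal H}H$,*
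2. *every handle $H$ meets an odd number $d_H\ge3$ of teeth,*
3. *the intersection graph of the handles and teeth is connected.*

Handles and teeth are called *cliques*. We write $V_C$ for their union, $\omega$ for their largest size, and $\mathcal Z(v)$ for the set of cliques containing $v$. Put $a_{ij}=|\mathcal Z(i)\cap\mathcal Z(j)|$ and $E_C=\{ij: a_{ij}>0\}$. The inequality of $C$ is

$$\sum_{ij}a_{ij}x_{ij}\le s(C):=\sum_{Z\in\mathcal H\cup\mathcal T}|Z|-|\mathcal T|-\sum_{H\in\mathcal H}\frac{d_H+1}{2}.\tag{1}$$

For a *clique tree* the intersection graph is a tree. Then $\sum_H d_H=|\mathcal H|+|\mathcal T|-1$, and (1) is the clique tree inequality of [6]. In general, (1) belongs to the bipartition inequalities of Boyd and Cunningham [1].

**Theorem 2 ([3, Theorem 10])** *Let $C$ be a clique tree and $V=V_C\,\dot\cup\,S_1\,\dot\cup\,S_2$ with $S_1,S_2\neq\emptyset$. Let $W_1,W_2\subseteq V_C$ each contain all handles. Suppose that $|T\setminus W_1|=1$ for all teeth with $|T^\circ|<|S_2|$, and that $|T\setminus W_2|=1$ for all teeth. Then the following inequalities are valid for $P_{\mathbf{SQTSP}_n}$:*

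$$\sum_{ij}a_{ij}x_{ij}+\sum_{\substack{ijk:\ j\in S_1\cup V_C\\ ij,jk\notin E_C}}a_{ik}y_{ijk}+\sum_{\substack{ijk:\ j\in W_1\\ i,k\in S_2}}y_{ijk}\le s(C),\tag{2}$$

$$\sum_{ij}a_{ij}x_{ij}+\sum_{ijk:\ j\in S_1}a_{ik}y_{ijk}+\sum_{\substack{ijk:\ j\in W_2,\ i,k\in S_2\cup V_C\\ ij,jk\notin E_C}}y_{ijk}\le s(C).\tag{3}$$

## 3 The strengthened lifting approach

Let $C$ be a clique system and let $B$ be any set of edges disjoint from $E_C$. The *label* of an edge is

$$\mu(ij)=\begin{cases}\mathcal Z(i)\cup\mathcal Z(j),& ij\in B,\\ \mathcal Z(i)\cap\mathcal Z(j),& ij\notin B.\end{cases}$$

An edge whose label contains $Z$ is a *$Z$-edge*. Every edge inside $Z$ is a $Z$-edge, and every $Z$-edge has an end in $Z$.

**Definition 3** *Choose a node $p_T\in T^\circ$ for each tooth $T$ and a node $h_{HT}\in H\cap T$ for each intersecting pair of a handle and a tooth. These nodes are the* anchors*. The $d_H$ nodes $h_{HT}$ are the* anchors of $H$*. An anchor whose two incident edges have labels $\mu,\mu'$ is* active *in the following cases, and* idle *otherwise:*

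- *$p_T$ is active if $T\in\mu\cup\mu'$;*
- *$h_{HT}$ is active if $H$ lies in exactly one of $\mu,\mu'$, or if $\{H,T\}\subseteq\mu\cup\mu'$.*

For a 2-edge $ijk$ let $\mu=\mu(ij)$ and $\mu'=\mu(jk)$. Put $\pi_{ijk}=1$ if $j$ is an idle anchor for these labels, and $\pi_{ijk}=0$ otherwise. Define

$$q_{ijk}=|(\mu\cap\mu')\setminus\mathcal Z(j)|+|\mathcal Z(j)\setminus(\mu\cup\mu')|-\pi_{ijk}.\tag{4}$$

The second term is at least $\pi_{ijk}$, so $q_{ijk}\geq 0$. Our lifted inequality is

$$\sum_{ij}a_{ij}x_{ij}+\sum_{ijk}q_{ijk}y_{ijk}\le s(C).\tag{5}$$

For a partition $V=V_C\,\dot\cup\,S_1\,\dot\cup\,S_2$, the two choices of $B$ that correspond to (2) and (3) are

$$B_1=\{ij\notin E_C: i,j\notin S_2\},\qquad B_2=\{ij:\{i,j\}\cap S_1\neq\emptyset\}.$$

For both choices, all edges meeting $S_2$ have empty label. For $B_2$ the coefficients are especially simple:

- If $j\in S_1$, then $q_{ijk}=a_{ik}$.
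- If $i,j,k\notin S_1$, then $q_{ijk}+\pi_{ijk}$ is the number of cliques that contain $j$ but neither $i$ nor $k$.
- All other coefficients are zero.

Now let $B$ be arbitrary, and let $K$ be a tour that has an edge with empty label. A *$Z$-run* is a maximal subpath of $K$ formed by one or more $Z$-edges. Let $c_Z$ be the number of $Z$-runs, and put

$$\ell(K)=\#\{\text{active anchors}\}-\sum_{Z\in\mathcal H\cup\mathcal T}c_Z .$$

**Lemma 4** *At $K$, the left-hand side of (5) equals $s(C)+\ell(K)-\sum_H (d_H-1)/2$.*

**Proof.** Fix a clique $Z$. Two successive nodes of $Z$ on a $Z$-run are either adjacent or separated by exactly one node outside $Z$. Hence $|Z|-c_Z$ is the sum of the following three numbers:

- the number of tour edges inside $Z$;
- the number of nodes outside $Z$ incident with two $Z$-edges of $K$;
- the number of nodes in $Z$ incident with no $Z$-edge of $K$.

Summing over $Z$ shows that the left-hand side of (5) is $\sum_Z(|Z|-c_Z)$ minus the number of idle anchors. The claim follows because there are $|\mathcal T|+\sum_H d_H$ anchors. ∎

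The first and the last node of $H$ on an $H$-run are its *extreme* nodes. An intersecting pair $(H,T)$ is *open* if $H\cap T$ contains an extreme node of some $H$-run, and *closed* otherwise.

**Lemma 5** *If $(H,T)$ is closed and $h_{HT}$ is active, then there is a $T$-run on which all nodes of $T$ belong to $H$.*

**Proof.** The active anchor $h=h_{HT}$ lies on an $H$-run. It is not extreme, so both of its tour edges are $H$-edges. By Definition 3 it therefore lies on a $T$-run $R$.

Suppose that $i\in H\cap T$ lies on $R$ and on an $H$-run, and that $k$ is the next node of $T$ on $R$ in one of the two directions. Let $j$ be the neighbor of $i$ in that direction. Since $i$ is not extreme, its $H$-run also continues in that direction to a further node of $H$. In particular $H,T\in\mu(ij)$.

If $ij\notin B$, then $j\in H\cap T$ and $k=j$. If $ij\in B$, then $j\notin H\cup T$, so the node after $j$ lies in both $H$ and $T$ and equals $k$. In either case $k$ belongs to $H\cap T$ and lies on an $H$-run. Induction, starting from $h$, proves the claim. ∎

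We can now state the main result.

**Theorem 6** *Let $C$ be a clique system with any choice of anchors.*

*(a) If every tour has an edge with empty label, then (5) is valid for $P_{\mathbf{SQTSP}_n}$. In particular, this holds for $B_1$ and $B_2$ whenever $S_2\ne\emptyset$.*

*(b) In (a), one may set $\pi_{ip_Tk}=0$ for all $i,k$, simultaneously for all teeth $T$ such that every tour has a $T$-edge meeting $T^\circ$.*

*(c) Let $\mathcal H\neq\emptyset$ and $S_1\neq\emptyset$. Then (5) defines a facet of $P_{\mathbf{SQTSP}_n}$ in each of the cases*

$$B=B_1,\ \ |S_2|\ge|V_C|+10\qquad\text{and}\qquad B=B_2,\ \ |S_2|\ge\omega+10.$$

**Proof.** (a) We adapt the classical parity argument for comb inequalities. Fix a tour $K$. For a tooth $T$, the runs supplied by Lemma 5 for different handles are distinct, and none contains $p_T$. If $p_T$ is active, it lies on a further $T$-run. So $\sum_Tc_T$ is at least the number of active anchors that are of the form $p_T$ or belong to closed pairs.

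Let $o_H$ be the number of open pairs with handle $H$. Then $o_H\le 2c_H$ and $o_H\le d_H$. Consequently

$$\ell(K)\le\sum_H(o_H-c_H)\le\sum_H\lfloor o_H/2\rfloor\le\sum_H\frac{d_H-1}{2},$$

and Lemma 4 applies.

(b) The change amounts to counting $p_T$ as active in every tour. By assumption, some $T$-run contains a node of $T^\circ$. This run differs from those of Lemma 5, so the count in (a) still holds.

(c) By Proposition 10 in the Appendix, the face defined by (5) is nonempty and proper. Every linear function on the polytope can be expressed in $y$ alone. The same proposition and Lemma 4 then show that an affine function vanishing on the face is, on the polytope, a multiple of the slack of (5). Thus the face has codimension one. ∎

**Corollary 7** *Under the assumptions of Theorem 2, inequalities (2) and (3) are dominated coefficientwise by inequalities from Theorem 6 with $B=B_1$ and $B=B_2$, respectively. If $\mathcal H\ne\emptyset$, then neither (2) nor (3) defines a facet.*

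**Proof.** For (3), let $p_T$ be the node of $T\setminus W_2$. For (2), let $p_T$ be the node of $T\setminus W_1$ if $|T^\circ|<|S_2|$.

For the other teeth in (2), choose $p_T$ arbitrarily and apply Theorem 6(b). Its condition holds because, for $B_1$, a node of $T^\circ$ on no $T$-edge has both tour neighbors in $S_2$. If this were true of all nodes of $T^\circ$, then $|T^\circ|\ge|S_2|$ would force a subtour within $T^\circ\cup S_2$.

On the 2-edges in the middle sum of (2) or (3), the first term of (4) equals $a_{ik}$. On those in the last sum both labels are empty, so the new coefficient is $|\mathcal Z(j)|-\pi_{ijk}\ge1$. This proves domination.

Now let $h,h_1,h_2$ be distinct anchors of a handle and let $t\in S_2$. The 2-edges $thh_1$ and $thh_2$ have coefficient 1 in (5) and coefficient 0 in (2) and (3). Hence no root of (2) or (3) uses either of them. The faces defined by (2) and (3) therefore lie in the proper face $y_{thh_1}=0$. They are strictly smaller than this face, since it contains the tours through $thh_2$. ∎

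**Remark 8** The bound $\omega+10$ for $B_2$ cannot be replaced by $\omega-5$. Take a comb with a handle of size three, two teeth of size two, and a tooth $T$ of size $\omega\ge6$. Let $1\le|S_2|\le\omega-5$. At most $\omega-1=|T^\circ|$ nodes lie outside $T\cup S_1$, so the subtour argument above shows that Theorem 6(b) applies to $T$. It raises the coefficients of at least two 2-edges with middle node $p_T$. As in Corollary 7, it follows that (5) does not define a facet.

## 4 The asymmetric case

The polytope $P_{\mathbf{AQTSP}_n}$ is defined in the same way from directed tours, with variables $\bar x_{(i,j)}$ and $\bar y_{(i,j,k)}$; see [2]. Let $B$ now be a set of arcs, none of which joins two nodes of a common clique. Define the labels of arcs as before, and define $q_{(i,j,k)}$ by (4) from the labels of $(i,j)$ and $(j,k)$.

**Theorem 9** *If every directed tour has an arc with empty label, then*

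$$\sum_{(i,j)}a_{ij}\bar x_{(i,j)}+\sum_{(i,j,k)}q_{(i,j,k)}\bar y_{(i,j,k)}\le s(C)\tag{6}$$

*is valid for $P_{\mathbf{AQTSP}_n}$. It defines a facet if $B$ consists of both orientations of the edges of $B_1$ or of $B_2$ and the corresponding assumptions of Theorem 6(c) hold.*

**Proof.** The proofs of Lemmas 4 and 5 and of Theorem 6(a) use only the labels along one fixed tour, so they apply unchanged. Proposition 10 does not assume that its function is invariant under reversal. It therefore gives the facet statement exactly as in Theorem 6(c). ∎

The facet statement is a quadratic counterpart of Fischetti's theorem [5] that clique tree inequalities define facets of the asymmetric traveling salesman polytope.

## Appendix

Throughout, the assumptions of Theorem 6(c) hold. Put $\rho=|V_C|$ if $B=B_1$ and $\rho=\omega$ if $B=B_2$, so that $|S_2|\ge\rho+10$. Fix $s\in S_1$. Paths and tours are oriented and written as node sequences, and $\overline P$ is the reverse of $P$. By Lemma 4, the roots of (5) are the tours with $\ell(K)=\sum_H(d_H-1)/2$.

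**Proposition 10** *Some tours, but not all, are roots. Let $f$ be a real function on ordered triples of distinct nodes, and let $f(K)$ be its sum over the consecutive triples of $K$. If $f(K)$ is constant on the roots, then there are $\kappa,\lambda\in\mathbb R$ with $f(K)=\kappa+\lambda\ell(K)$ for all tours $K$.*

We first construct short paths that extend to roots. We then put $f$ into a normal form and use these paths to determine its coefficients.

### A.1 Tight paths

Define runs, activity and $\ell(P)$ for a path $P$ as for tours, treating the missing edge at each end as an edge with empty label. A single node has $\ell=0$, and $\ell$ is additive when two paths are joined by an edge with empty label.

Let $m_H(P)$ be the number of anchors of $H$ on $P$. Call $P$ *tight* if

$$\ell(P)=\sum_H\lfloor m_H(P)/2\rfloor .$$

Reversal preserves tightness. The *type* of $H$ on $P$ is the triple formed by $m_H(P)$, the number of active anchors of $H$, and the number of $H$-runs. Unless stated otherwise, tightness is checked by the following test, which is immediate from the definition.

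> A path is tight if every run of a tooth $T$ contains $p_T$, and every handle has one of the types $(0,0,0)$, $(1,0,0)$, $(1,1,1)$, $(2,2,1)$, $(3,2,1)$, $(3,3,2)$.

When applying the test, note that $h_{HT}$ is active exactly if it is an end node of an $H$-run or lies on both an $H$-run and a $T$-run. In a path, the symbol $[v]$ stands for $v$ if that node does not occur elsewhere in the path, and is omitted otherwise.

An edge of $B$ with both ends in $V_C$ is a *cross edge*. Cross edges exist only for $B=B_1$. All other edges are *ordinary*. The label of an ordinary edge has the form $\emptyset$, $\{T\}$, $\{H\}$, or $\{H,T\}$ with $H\cap T\ne\emptyset$. Both ends of an ordinary $Z$-edge lie in $Z\cup S_1$. Hence, for ordinary edges $uv$ and $vw$,

$$Z\in\mu(uv)\ \text{ and }\ w\in Z\quad\Longrightarrow\quad Z\in\mu(vw).\tag{7}$$

For an ordinary edge $uv$, the following *cap* $X$ makes $Xuv$ tight.

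| $\mu(uv)$ | cap $X$ |
|---|---|
| $\emptyset$ | empty |
| $\{T\}$ | $[p_T]$ |
| $\{H,T\}$ | $p_T[h_{HT}]$ |
| $\{H\}$, with $u$ or $v$ an anchor | empty |
| $\{H\}$, with neither an anchor | $p_Th_{HT}$, for a freely chosen tooth $T$ meeting $H$ |

Cross edges need a different construction. For $v\in V_C$, let $T$ be the tooth containing $v$. If there is none, choose freely a tooth $T$ meeting the handle of $v$. The *chain* of $v$ is $v[h_{HT}]p_T$ if $v$ lies in a handle $H$, and $v[p_T]$ otherwise. Its *tail* is the part after $v$.

Two chains are *separated* if their teeth differ and they have no handle in common. For $B=B_1$, all edges between separated chains are cross edges. The ends of a cross edge always have separated chains, since $d_H\ge3$.

**Lemma 11** *Let $B=B_1$. Suppose that $P$ consists of the nodes of pairwise separated chains and possibly $s$. If each chain occurs in its own or in reverse order, with at most one node between any two of its successive nodes, then $P$ is tight.*

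**Proof.** Let $Z$ be the tooth or the handle of a chain. The nodes of $Z$ on $P$ form a segment of that chain, and successive ones are joined on $P$ by one or two $Z$-edges. So there is at most one $Z$-run, and if it exists it contains all these nodes. A run of the tooth $T$ thus contains $p_T$. If the chain has a handle $H$, then $h_{HT}$ lies on a $T$-run, so $H$ has type $(1,0,0)$ or $(1,1,1)$. ∎

For a cross edge $vw$ with separated chains, let $M_{vw}$ list the nodes of the two tails alternately, starting with the tail of $v$ and skipping missing nodes. By Lemma 11, $vwM_{vw}$ is tight. Together with the reversed caps, this shows that *any two distinct nodes $j,k$ begin a tight path $jkY$ whose further nodes lie in $V_C$.*

**Lemma 12** *Let $P$ be a tight path with at most eight nodes of $S_2$. There is a path $R$ on the remaining nodes, with both ends in $S_2$, such that the tour $PR$ is a root. The path $R$ can be chosen to depend only on the node set of $P$.*

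**Proof.** In each handle $H$, form $\lfloor(d_H-m_H(P))/2\rfloor$ disjoint pairs of unused anchors. Each pair is a path with $\ell=1$. Regard every other unused node of $V_C$ as a one-node path. This gives at most $|V_C|$ pieces.

If $B=B_2$, repeatedly join two pieces at ends that share no clique. The joining edges have empty label. When no such step is possible, select one end of each piece. Any two selected nodes share a clique, and we claim that they all lie in one clique. This is clear if every two share a handle. Otherwise two of them, $u$ and $v$, share only a tooth $T$. A selected node outside $T$ would have to share its handle with both $u$ and $v$, which is impossible. Thus at most $\omega$ pieces remain.

In both cases we have at most $\rho$ pieces. The unused nodes of $S_1$ form at most one more piece, with $\ell=0$. At least $\rho+2$ nodes of $S_2$ are unused. Form $R$ by placing them between the pieces and at both ends. Since $d_H$ is odd,

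$$\ell(PR)=\sum_H\left(\left\lfloor\frac{m_H(P)}2\right\rfloor+\left\lfloor\frac{d_H-m_H(P)}2\right\rfloor\right)=\sum_H\frac{d_H-1}2 .\qquad∎$$

### A.2 A normal form

**Lemma 13** *Let $\varphi$ be a function on ordered pairs of distinct elements of a set $N$, and let $S\subseteq N$ with $|S|\ge4$. Suppose that, for all distinct $t,t'\in S$, the differences $\varphi(t,k)-\varphi(t',k)$ and $\varphi(k,t)-\varphi(k,t')$ do not depend on $k\in N\setminus\{t,t'\}$. Then there are functions $\alpha,\beta$ with $\varphi(i,k)=\alpha(i)+\beta(k)$ whenever $i\in S$ or $k\in S$.*

**Proof.** Denote the first difference by $\delta(t,t')$. Using a common $k$ gives $\delta(t,t')+\delta(t',t'')=\delta(t,t'')$. So $\delta(t,t')=\alpha(t)-\alpha(t')$ for some function $\alpha$ on $S$. Then $\beta(k)=\varphi(t,k)-\alpha(t)$ does not depend on $t\in S\setminus\{k\}$.

For $i\notin S$ and distinct $t,t',t''\in S$ we have

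$$\varphi(i,t)-\varphi(i,t')=\varphi(t'',t)-\varphi(t'',t')=\beta(t)-\beta(t').$$

Hence $\alpha(i)=\varphi(i,t)-\beta(t)$ is well defined. ∎

Call a function $g$ on paths *admissible* if it has the following two properties.

- There are functions $e$ on ordered pairs and $z$ on ordered triples, both zero whenever an argument lies in $S_2$, such that $g(P)$ is the sum of $e$ and $z$ over the consecutive pairs and triples of $P$.
- There are numbers $\lambda_H$ such that every tight path $P$ in $V\setminus S_2$ with at most nine nodes satisfies

$$g(P)=\sum_H\lambda_H\lfloor m_H(P)/2\rfloor.\tag{8}$$

The first property also defines $g$ on tours.

The function $\ell$ is admissible with all $\lambda_H=1$. Indeed, $\ell$ is a sum of node contributions, each depending only on the node and its two labels, if we count each run at its first node. We may therefore take $e(u,v)=\ell(uv)$ and $z(u,v,w)=\ell(uvw)-\ell(uv)-\ell(vw)$. These values vanish when one of the edges involved has empty label.

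**Lemma 14** *For $f$ as in Proposition 10, there are a constant $\kappa$ and an admissible $g$ with $f(K)=\kappa+g(K)$ for all tours $K$.*

**Proof.** To *compare* two tight paths on the same node set, we complete them with the same $R$ from Lemma 12 and equate the values of $f$.

Fix $j\in V$ and distinct $t,t'\in S_2\setminus\{j\}$. For a further node $k$, take a tight path $jkY$ as above and two further nodes $o,o'\in S_2$. Compare $oo't'tjkY$ with $oo'tt'jkY$. This expresses $f(t,j,k)-f(t',j,k)$ by terms involving only $o,o',t,t',j$. Any two choices of $k$ admit the same $o,o'$, so the difference does not depend on $k$. The reversed paths give the same conclusion for $f(k,j,t)-f(k,j,t')$.

Lemma 13, applied for each $j$, now yields

$$f(i,j,k)=\alpha_j(i)+\beta_j(k)+z(i,j,k),$$

where $z(i,j,k)=0$ if $i\in S_2$ or $k\in S_2$. Put $\gamma(i,j)=\beta_i(j)+\alpha_j(i)$. Then $f(K)$ is the sum of $\gamma$ and $z$ along $K$.

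Next compare $ot'tj$ with $ott'j$, and also their reverses. All triples that change have an end in $S_2$, so they contribute nothing through $z$. It follows as before that $\gamma$ satisfies the hypothesis of Lemma 13. Write $\gamma(i,j)=\alpha(i)+\beta(j)+e(i,j)$, where $e$ vanishes on pairs meeting $S_2$. The functions $\alpha$ and $\beta$ contribute the same constant $\kappa$ to every tour.

Let $i,k\notin S_2$ be distinct, and let $t,o\in S_2$ be distinct. If $i$ and $k$ are anchors of the same handle, let $X$ be a third anchor of it. Otherwise let $X$ be empty. Comparing $Xitko$ with $Xitok$ gives $z(i,t,k)=0$. So the function $g$ defined by $e$ and $z$ has the first property. In particular, the value of $g$ on a tour $PR$ from Lemma 12 is $g(P)+g(R)$, and compared paths have equal values of $g$.

For three anchors $h_1,h_2,h_3$ of $H$, compare the paths $h_1h_2th_3$ over all orders of the three anchors. This shows that $e$ has a common value $\lambda_H$ on all ordered pairs of anchors of $H$.

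Finally, let $P$ be as in (8). Split its nodes into $\lfloor m_H(P)/2\rfloor$ pairs of anchors of each handle $H$ and single nodes. Join these pieces by at most eight nodes of $S_2$. Comparing the result with $P$ followed by the same nodes of $S_2$ proves (8). ∎

If $g$ is admissible, then so is $P\mapsto g(\overline P)$, with the same $\lambda_H$. Every argument below may therefore be reversed. We will use the identities

$$g(XQY)=g(XQ)+g(QY)-g(Q)\qquad\text{if $Q$ has at least two nodes},\tag{9}$$

$$z(u,v,w)=g(XuvwY)-g(Xuv)-g(vwY).\tag{10}$$

All paths in Sections A.3 and A.4 up to the final proof avoid $S_2$ and have at most nine nodes.

### A.3 Ordinary edges

For an intersecting pair $(H,T)$ we abbreviate $h=h_{HT}$ and $p=p_T$. For teeth $T_1,T_2$ meeting $H$ we write $h_i=h_{HT_i}$ and $p_i=p_{T_i}$. In the next two lemmas, $T,T_1,T_2$ are distinct.

**Lemma 15** *Let $g$ be admissible and let $H$ meet $T$.*

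*(a) Suppose that $Q$ has two or three nodes, starts or ends at $h$, and has only ordinary edges with label $\{H,T\}$. Then $g(Q)=-\lambda_H$.*

*(b) If $uv$ is ordinary with label $\{T\}$ and $p\notin\{u,v\}$, then $e(u,v)=-\lambda_H$.*

*(c) The numbers $\lambda_H$ are the same for all handles.*

**Proof.** (a) We may assume that $Q$ starts at $h$. The paths $pQ$, $Qp$, $h_1Qp$ and $pQh_2p_2$ pass the tightness test. The path $h_1Qh_2p_2$ is tight by direct count. It contains three anchors of $H$, its four anchors $h_1,h,h_2,p_2$ are active, and it has one run each of $H$, $T$ and $T_2$. Hence

$$g(pQ)=g(Qp)=0,\qquad g(h_1Qp)=g(h_1Qh_2p_2)=g(pQh_2p_2)=\lambda_H .$$

Apply (9) to the last three paths in turn. This gives $g(h_1Q)-g(Q)=\lambda_H$, then $g(Qh_2p_2)=0$, and then $g(Q)=-\lambda_H$.

(b) Let $v\in T\setminus(H\cup\{p\})$. Let $ijk$ be either $shv$, or $hvw$ for an ordinary edge $vw$ with label $\{T\}$ and $w\notin\{h,p\}$. The paths $pij$, $pijk$, $ijkp$ and $jkp$ are tight and contain at most one anchor of each handle, so $g$ vanishes on them. Subtraction gives

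$$e(j,k)=-z(i,j,k)=e(i,j).$$

Together with (a), this yields $e(v,w)=e(h,v)=e(s,h)=-\lambda_H$. The same holds for the reversed pairs. Every edge in (b) has an end in $T\setminus(H\cup\{p\})$, so all these edges are covered.

(c) If two handles $H,H'$ meet $T$, then (b) gives $\lambda_H=-e(h_{HT},h_{H'T})=\lambda_{H'}$. The intersection graph is connected, so the claim follows. ∎

In Lemmas 16–18, $g$ is admissible with all $\lambda_H=0$. Thus it vanishes on every tight path that we use.

**Lemma 16** *For every ordinary edge $uv$ we have $e(u,v)=0$.*

**Proof.** If the label is empty, then $uv$ is tight.

If the label is $\{T\}$, then either $uv$ contains $p_T$ and is tight, or Lemma 15(b) applies. Here we use that every tooth meets a handle.

Let the label be $\{H\}$. If $u$ or $v$ is an anchor, then $uv$ is tight. Otherwise apply (9) to the tight paths $p_1h_1uv$, $uvh_2p_2$ and $p_1h_1uvh_2p_2$.

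Let the label be $\{H,T\}$. By Lemma 15(a) we may assume $h\notin\{u,v\}$, and by reversal we may assume $u\in H\cap T$. The paths $huvp$ and $h_1uvp$ are tight. So (9) and Lemma 15(a) give $g(h_1uv)=g(huv)=0$. The paths $uvhp$ and $h_1uvhp$ are tight as well, and (9) gives $e(u,v)=0$. ∎

**Lemma 17** *If $uv$ and $vw$ are ordinary, then $z(u,v,w)=0$.*

**Proof.** Put $\mu=\mu(uv)$ and $\mu'=\mu(vw)$. In each case we choose $X,Y$ so that all three terms on the right of (10) vanish. Square brackets refer to the whole path $XuvwY$.

*Case 1: $\mu\cap\mu'=\{H,T\}$.* By reversal assume $w\ne h$. Take $X=p[h]$ and let $Y$ be empty. Both $Xuv$ and $Xuvw$ are tight, and $g(vw)=0$ by Lemma 16.

*Case 2: $\mu\cap\mu'=\{T\}$.* Take $X=[p][h_{HT}]$ if $\mu=\{H,T\}$, and $X=[p]$ otherwise. Take $Y=[h_{H'T}]$ if $\mu'=\{H',T\}$, and let $Y$ be empty otherwise.

The whole path is a $T$-run containing $p$. By (7), each handle in $\mu\cup\mu'$ has type $(1,1,1)$. Any other handle has no run and at most one anchor on the path. So the path is tight. Each of $Xuv$ and $vwY$ is tight, is a single edge, or is a three-node path covered by Case 1.

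*Case 3: $\mu\cap\mu'=\{H\}$.* We choose distinct teeth $T_1,T_2$ meeting $H$. If $\mu$ contains a tooth, let it be $T_1$. Otherwise, if $u$ is an anchor, let $T_1$ be the tooth of $u$. Prescribe $T_2$ from $\mu'$ and $w$ in the same way. If both teeth are prescribed, they differ, by (7) and $\mu\cap\mu'=\{H\}$. Choose any unprescribed $T_i$ so that $T_1\ne T_2$ and $h_i\neq v$. This is possible because $d_H\ge3$.

Take $X=p_1[h_1]$ and $Y=[h_2]p_2$. The path has one $H$-run and, for $i=1,2$, one $T_i$-run, which contains $p_i$. Both $h_1$ and $h_2$ are active. The only possible third anchor of $H$ is $v$, and in that event $\mu=\mu'=\{H\}$, so $v$ is idle. Thus $H$ has type $(2,2,1)$ or $(3,2,1)$. On $Xuv$ and $vwY$ it has type $(1,1,1)$ or $(2,2,1)$. All three paths are tight.

*Case 4: $\mu\cap\mu'=\emptyset$.* By (7), $w$ lies in no clique of $\mu$, and $u$ lies in no clique of $\mu'$. Let $X$ be a cap of $uv$ and let $\overline Y$ be a cap of $wv$. A cap *uses* the tooth in its label or its freely chosen tooth, if there is one. Since $d_H\geq3$, we can arrange that the caps use no common tooth, that a tooth used by $X$ avoids $w$, and that a tooth used by $\overline Y$ avoids $u$.

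Then $XuvwY$ is a path. Its runs are those of the tight paths $Xuv$ and $vwY$, and no clique has a run in both. A handle in $\mu$ or $\mu'$ keeps the type it has on the corresponding part. Any other handle has no run and at most one anchor on the path, unless $u$ and $w$ are both anchors of it. Apart from this exception, the path is tight.

In the exceptional case, let $H$ be the handle of $u$ and $w$. Then $v\notin H\cup S_1$. Since $u$ and $w$ lie in different teeth, one of the two labels is empty. By reversal assume $\mu'=\emptyset$. Keep $X$ and let $Y$ be a third anchor of $H$. Then $H$ has type $(3,2,1)$ on $XuvwY$ and type $(2,2,1)$ on $vwY$. Again all three paths are tight. ∎

### A.4 Cross edges

**Lemma 18** *The functions $e$ and $z$ vanish identically.*

**Proof.** By Lemmas 16 and 17, we may assume $B=B_1$ and need only treat pairs and triples containing a cross edge.

*Step 1: cross edges and their tails.* Let $vw$ be a cross edge with separated chains. By Lemma 11, both $vwM_{vw}$ and $svwM_{vw}$ are tight. Hence $z(s,v,w)=0$, and by reversal $z(v,w,s)=0$. This holds for every $s\in S_1$.

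Let $A$ and $D$ be the tails of $v$ and $w$, with first nodes $a$ and $d$. Put $z_1=z(a,v,w)$ and $z_2=z(v,w,d)$, reading a term as zero if its tail is empty. The paths $\overline AvwD$, $\overline AsvwD$ and $\overline AvwsD$ are tight by Lemma 11. They give

$$z_1+e(v,w)+z_2=0,\qquad e(v,w)+z_2=0,\qquad z_1+e(v,w)=0 .$$

So $e(v,w)=z_1=z_2=0$. In particular $e$ vanishes identically, and

$$g(vwY)=0\quad\text{for every initial segment $Y$ of $D$.}\tag{11}$$

*Step 2: both $uv$ and $vw$ are cross edges.* Choose chains of $u,v,w$ so that each freely chosen tooth differs from the teeth of the other two chains. The chain of $v$ is then separated from the other two. The chains of $u$ and $w$ can have a common node only if $u$ and $w$ lie in the same tooth. At most one of $u,w$ is in the tail of the other, so by reversal assume that $w$ is not in the chain of $u$.

Delete from the tail of $w$ all nodes of the chain of $u$. What remains is an initial segment $Y$ of that tail. We claim that $\overline{M_{vu}}\,uvwY$ is tight.

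- If $u$ and $w$ share no clique, this is Lemma 11.
- If they share only a handle $H$, there is a single $H$-run, which passes through $uvw$. Both anchors of $H$ on it lie on tooth runs, so $H$ has type $(2,2,1)$.
- If they share a tooth $T$, there is a single $T$-run, which contains $p_T$. Every handle containing $u$ or $w$ has type $(1,1,1)$.

In the last two cases, the remaining cliques behave as in Lemma 11. This proves the claim. Since $\overline{M_{vu}}\,uv$ is also tight, (10) and (11) give $z(u,v,w)=0$.

*Step 3: exactly one of $uv,vw$ is a cross edge.* By reversal let it be $vw$. By Step 1 we may assume $u\notin S_1$, so $uv\in E_C$. Choose separated chains of $v$ and $w$, with tails $A$ and $D$. The node $u$ is not in the chain of $w$, because it shares a clique with $v$. If $u$ is the first node of $A$, Step 1 applies.

Suppose that $u$ is the second node of $A$. Then $A=hp$, $u=p$ and $v\in H\cap T$. The path $pvwhD$ is tight: it has one $T$-run, which contains $p$, the handle $H$ has type $(1,1,1)$, and the chain of $w$ behaves as in Lemma 11. On all its triples other than $pvw$, the function $z$ vanishes by Step 2 and by (11), the latter applied to the cross edge from $h$ to $D$ if $D$ is nonempty. Hence $z(p,v,w)=0$.

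Finally suppose that $u\notin A$. Then $u$ is not of the form $p_T$, for otherwise $v\in T$ and $u\in A$. Since $\mu(uv)\subseteq\mathcal Z(v)\subseteq\mu(vw)$, putting $u$ in front of the tight path $vwM_{vw}$ creates no new run and does not change the activity of the anchors already present. If $u$ is not an anchor, the new path is tight. If $u$ is an anchor of a handle $H'$, there are three possibilities.

- If $v\in H'$, then $H'$ has type $(2,2,1)$.
- If $v,w\notin H'$, then $H'$ has type $(1,0,0)$.
- If $w\in H'$, put a third anchor of $H'$, not yet on the path, in front of $u$. Then $H'$ has type $(3,3,2)$.

In every case we obtain a tight path $XuvwM_{vw}$ in which $Xuv$ has only ordinary edges. Now (10) gives $z(u,v,w)=0$. ∎

**Proof (of Proposition 10).** Let $h_1,h_2$ be anchors of one handle and let $t\in S_2$. Lemma 12 gives a root $h_1h_2tR$. On the tour $h_1th_2R$ the value of $\ell$ is smaller by one, so this tour is not a root.

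By Lemma 14, $f=\kappa+g$ on tours for an admissible $g$. By Lemma 15(c), its numbers $\lambda_H$ have a common value $\lambda$. Then $g-\lambda\ell$ is admissible with all $\lambda_H=0$, so it vanishes by Lemma 18. Therefore $f(K)=\kappa+\lambda\ell(K)$ for every tour $K$. ∎
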